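\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{#1} (Restated). \itshape}{\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}

\title{An Elementary Proof of the Invertibility of\\ Random Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolutional layer with random filters can be approximately inverted on inputs that are sparse combinations of its filters.
Gilbert, Zhang, Lee, Zhang and Lee derived this from their main theorem, a model-based Restricted Isometry Property (model-RIP) for the layer.
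We give a short, self-contained proof of that theorem from one scalar inequality and one application of random rounding.
It needs no sub-Gaussian norms, no Bernstein or Hanson--Wright inequality, and no covering numbers.
It applies to every sub-Gaussian distribution and every stride.
For $M$ channels of length $D$ and filters of length $\ell$, it requires only $M\ell$ to be large, in place of $M\ell^2/D$.
We also prove the extension to sums of two sparse signals and deduce the reconstruction bound with a smaller constant.
\end{abstract}

\section{Introduction}

The hidden activations of a Convolutional Neural Network (CNN) retain much of the information in its input.
\citet{bruna} studied when a signal can be recovered from pooled measurements.
\citet{dosovitskiy} trained decoders that recover images from the activations of a classifier.
\citet{gilbert} offered an explanation through compressive sensing.
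Their main theorem (Theorem~3.1 there) states that the transposed weight matrix of a random convolutional layer nearly preserves the norm of every sparse code compatible with max pooling.
They extend it to sums of two codes (Corollary~3.2), and they show that this property bounds the reconstruction error (Theorem~3.3).

In this paper, we prove all three statements from first principles.
Their probabilistic content comes down to three observations:
\begin{enumerate}
\item for a fixed code, each weight enters at most one coordinate of the synthesized signal, and a term-by-term bound on the exponential series then controls both tails of its squared norm;
\item rounding a code at random to integers changes the mean of a quadratic form only by a diagonal term, so it is enough to test sums of at most $2k$ signed standard basis vectors, where $k$ is the sparsity; and
\item for a sum of two codes, each weight enters at most two coordinates, and the Cauchy--Schwarz inequality takes the place of independence.
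\end{enumerate}
The first two prove the main theorem, and the third is needed only for its corollary.
The reconstruction bound then follows by a textbook argument of a few lines.

\section{Preliminaries}

We first review the existing proofs and the sources of our tools, and then fix the notation for the layer and its sparsity model.

\subsection{Restricted Isometries from Random Filters}
\label{sec:related}

\citet{baraniuk08} proved the RIP for dense random matrices by combining concentration for one vector with a union bound over a finite set.
Our proof shares this outline, as does that of \citet{gilbert}, which follows \citet{park} and \citet{vershynin}.
They bound the sub-Gaussian norm of each coordinate, invoke a weighted Bernstein inequality for sub-exponential variables, compare its two regimes, and count the subspaces of the model.
Their concentration bound concerns one vector, while their union bound counts one event per subspace.
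A complete version of their proof therefore also needs a net in each subspace, a bound on its size, and a lemma that passes from the net to the subspace.
Here Lemma~\ref{lem:one} replaces the concentration machinery, and Lemma~\ref{lem:round} replaces both the nets and the enumeration of subspaces.

For sums of two codes, the coordinates can be dependent, and that Bernstein inequality no longer applies.
\citet{sanandaji} handled such dependence for Gaussian Toeplitz matrices through the eigenvalues of a covariance matrix, and \citet{krahmer} treated sub-Gaussian convolutions by chaining.
The most direct standard remedy is the Hanson--Wright inequality, which \citet{rudelson} proved by decoupling and Gaussian comparison; see \citet{skorski} for a recent sharp form.
We need none of these results.

Each of our tools has earlier sources.
Linearizing a square with an auxiliary Gaussian is classical \citep{indyk,hsu}, and Lemma~\ref{lem:one} is in the spirit of the elementary Johnson--Lindenstrauss proofs of \citet{matousek} and \citet{garivier}.
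Random rounding was used to discretize the sphere by \citet{livshyts}, among others.
\citet{oliveira} used the related sampling method of Maurey to transfer bounds on a quadratic form, with a similar diagonal correction.
Our Cauchy--Schwarz step is a case of the inequality of \citet{finner}, and \citet{gavinsky} gave tail bounds under this kind of dependence.
Our contribution is the short proof assembled from these ideas, and we prove each of them in the form that we use.

\subsection{Convolutional Neural Nets}

We use the layer of \citet{gilbert}.
It has $M$ input channels of length $D$, and $K$ filters of length $\ell\le D$ in each channel.
The stride is $t$, and the number of shifts $n=(D-\ell)/t+1$ is an integer.
The rows of the weight matrix $W\in\R^{Kn\times MD}$ are indexed by a filter $1\le i\le K$ and a shift $0\le j<n$.
Its columns are indexed by a channel $1\le m\le M$ and a position $1\le d\le D$, and
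\begin{equation}
\label{eq:W}
W_{(i,j),(m,d)}=
\begin{cases}
\xi_{i,m,d-jt}/\sqrt{M\ell} & \text{if } 1\le d-jt\le \ell,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
The \emph{weights} $\xi_{i,m,r}$ are independent, with mean zero and variance one.
They are sub-Gaussian: for some $\sigma\ge1$,
\begin{equation}
\label{eq:subg}
\E\exp(\lambda\xi_{i,m,r})\le\exp(\sigma^2\lambda^2/2)\qquad\text{for all }\lambda\in\R.
\end{equation}
Standard Gaussians and random signs have $\sigma=1$.
We assume that there are $Kn\ge2$ hidden units.\footnote{%
\citet{gilbert} assume $Kn\ge MD$, so in their setting this excludes only a $1\times1$ matrix.
If $Kn=1$ and $\epsilon\le1/2$, Theorem~\ref{thm:rip} still holds, directly by Lemma~\ref{lem:one}.
For $\epsilon$ near $1$ the $1\times1$ statement is false, as a weight with $\xi^2\in\{0,2\}$ shows.}

\subsection{Compressive Sensing}

A code $z=(z_{i,j})\in\R^{Kn}$ has $K$ blocks of size $n$, one for each filter.
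For $1\le k\le K$, the model $\cM_k$ consists of the codes with at most $k$ non-zero entries, no two in the same block.
We write $\cM_k^2=\{z+z':z,z'\in\cM_k\}$.
Both models are unions of coordinate subspaces, and both contain every standard basis vector $e_a$.
Set
\[
H=WW^T-I,\qquad\text{so that}\qquad z^THz=\|W^Tz\|_2^2-\|z\|_2^2 .
\]
Following \citet{baraniuk10}, we say that $W^T$ has the \emph{model-RIP} for a model $\cM$ with parameter $\delta\in(0,1)$ if
\[
|z^THz|\le\delta\|z\|_2^2\qquad\text{for all }z\in\cM .
\]

As in \citet{gilbert}, activations are signed, and pooling followed by upsampling is the map $\mathbb M(h,k)$ that returns a nearest point of $\cM_k$ to $h$.
It selects an entry of largest magnitude in each block and keeps the $k$ largest of these in place.
Ties are broken arbitrarily.

\section{Analysis}

The input is $x=W^Tz$ for a code $z\in\cM_k$.
The layer computes $\hat z=\mathbb M(Wx,k)$, and the decoder returns $\hat x=W^T\hat z$.

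\subsection{Model-RIP and Random Filters}

The main theorem says that $W^T$ is nearly an isometry on $\cM_k$ once the number of weights per filter, $M\ell$, is large compared with $k\log(Kn)$.
Appendix~\ref{app:rip} contains the proof.

\begin{theorem}
\label{thm:rip}
Let $W$ be the random matrix \eqref{eq:W}, let $\delta,\epsilon\in(0,1)$, and let $C=432\sigma^4$. If
\begin{equation}
\label{eq:cond}
M\ell\ \ge\ \frac{C}{\delta^2}\Big(k(\log K+\log n)-\log\epsilon\Big),
\end{equation}
then, with probability at least $1-\epsilon$, $W^T$ has the model-RIP for $\cM_k$ with parameter $\delta$.
\end{theorem}

Theorem~3.1 of \citet{gilbert} is the same statement with $M\ell^2/D$ on the left of \eqref{eq:cond} and an unspecified constant, which also depends on the distribution of the weights.
Since $\ell\le D$, it follows from Theorem~\ref{thm:rip}.
The gain of $D/\ell$ comes from summing the variances of the coordinates exactly, where the original proof uses one common bound for all of them.\footnote{%
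One may also normalize the rows of $W$ exactly.
Under the model-RIP their squared norms lie in $[1-\delta,1+\delta]$.
Rescaling coordinates preserves supports, so normalization replaces $\delta$ by at most $2\delta/(1-\delta)$.}

\begin{corollary}
\label{cor:rip}
If \eqref{eq:cond} holds with $4C$ in place of $C$, then, with probability at least $1-\epsilon$, $W^T$ has the model-RIP for $\cM_k^2$ with parameter $\delta$.
\end{corollary}

\subsection{Reconstruction Bounds}

The passage from the model-RIP to invertibility is deterministic.

\begin{theorem}
\label{thm:recon}
Let $W^T$ have the model-RIP for $\cM_k$ and $\cM_k^2$ with parameters $\delta_k\le\delta_{2k}<1$.
For every $z\in\cM_k$, the input $x=W^Tz$ and its reconstruction $\hat x=W^T\mathbb M(Wx,k)$ satisfy
\[
\|\hat x-x\|_2\le 2\delta_{2k}\sqrt{\frac{1+\delta_{2k}}{1-\delta_k}}\;\|x\|_2 .
\]
\end{theorem}

This implies Theorem~3.3 of \citet{gilbert}, which has the larger factor
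$\frac{5\delta_{2k}}{1-\delta_k}\sqrt{\frac{1+\delta_{2k}}{1-\delta_{2k}}}$.
Their proof uses four lemmas to identify the support of $z$ and then estimate its values.
Appendix~\ref{app:recon} uses only the definition of a nearest point.
That argument is not new.
It is one step of the analysis of Iterative Hard Thresholding \citep{blumensath09} given by \citet[Section~6.3]{foucart}; see \citet{blumensath11} for general unions of subspaces.

Both proofs need the pooled values to be returned to their own positions, as they are by $\mathbb M$.
\citet{gilbert} remark that other upsampling switches may be used, but the bound does not extend to them.
For example, $W=I$ has no distortion, yet moving a non-zero value to another position causes a non-zero error.

\section{Conclusion}

The model-RIP of a random convolutional layer follows from a bound on the exponential series and the variance identity for random rounding.
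Convolution enters the proof only through a count of how often each weight is used: once for one code, and at most twice for a sum of two.
Like the original results, ours concern a single layer and exactly sparse codes, and they do not establish the model-RIP for learned filters.

\clearpage
\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Mathematical Analysis: Model-RIP and Random Filters}
\label{app:rip}

\begin{restated}{Theorem~\ref{thm:rip}}
Let $\delta,\epsilon\in(0,1)$.
If $M\ell\ge432\sigma^4\delta^{-2}\big(k\log(Kn)-\log\epsilon\big)$, then, with probability at least $1-\epsilon$, we have $|z^THz|\le\delta\|z\|_2^2$ for all $z\in\cM_k$.
\end{restated}

We begin with a single code.

\begin{lemma}[Concentration]
\label{lem:one}
For every $z\in\cM_k$ and $0<\eta\le1$,
\[
\Prob\big(|z^THz|>\eta\|z\|_2^2\big)\le2\exp\Big(-\frac{\eta^2M\ell}{32\sigma^4}\Big).
\]
\end{lemma}

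\begin{proof}
We may assume $\|z\|_2=1$.
The coordinate $p=(m,d)$ of $\sqrt{M\ell}\,W^Tz$ and its variance are
\[
Y_p=\sum z_{i,j}\,\xi_{i,m,d-jt},\qquad v_p=\sum z_{i,j}^2\le1,
\]
where both sums run over the pairs $(i,j)$ with $1\le d-jt\le\ell$.
The weights in the first sum are distinct, so \eqref{eq:subg} gives $\E e^{\lambda Y_p}\le e^{\sigma^2\lambda^2v_p/2}$.
Each pair $(i,j)$ occurs for exactly $M\ell$ values of $p$, so $\sum_pv_p=M\ell$.

Put $X_p=Y_p^2/(4\sigma^2)$, and let $g$ be an independent standard Gaussian. Then
\[
\E e^{X_p}=\E e^{gY_p/(\sqrt2\sigma)}\le\E e^{g^2v_p/4}=(1-v_p/2)^{-1/2}\le1+v_p/2,
\]
where the last step uses $0\le v_p\le1$.
For $X\ge0$ and $|\theta|\le1$, comparing power series gives $e^{\theta X}\le1+\theta X+\theta^2(e^X-1)$.
Therefore
\begin{equation}
\label{eq:mgf}
\E e^{\theta(X_p-\E X_p)}\le e^{-\theta\E X_p}\big(1+\theta\,\E X_p+\theta^2v_p/2\big)\le e^{\theta^2v_p/2}.
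\end{equation}

So far $z$ could be any unit vector.
Now note that the weight $\xi_{i,m,r}$ enters only the coordinates $(m,r+jt)$ with $z_{i,j}\ne0$.
For $z\in\cM_k$ there is at most one such coordinate, so the $X_p$ are independent.
By \eqref{eq:mgf}, the sum
\[
Z=\sum_p(X_p-\E X_p)=\frac{M\ell}{4\sigma^2}\,z^THz
\]
satisfies $\E e^{\pm\theta Z}\le e^{\theta^2M\ell/2}$ for $0<\theta\le1$.
Markov's inequality gives $\Prob(|Z|>\theta M\ell)\le2e^{-\theta^2M\ell/2}$.
Take $\theta=\eta/(4\sigma^2)$.
\end{proof}

The next lemma reduces the whole model to a finite set. It holds for any fixed square matrix $H$.

\begin{lemma}[Rounding]
\label{lem:round}
Let $(\cM,s)$ be $(\cM_k,k)$ or $(\cM_k^2,2k)$, and let $\cT$ be the set of integer vectors $u\in\cM$ with $\|u\|_1\le2s$.
If $|u^THu|\le\eta\|u\|_2^2$ for all $u\in\cT$, then $|z^THz|\le\frac32\eta\|z\|_2^2$ for all $z\in\cM$.
\end{lemma}

\begin{proof}
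Scale $z\ne0$ so that $\|z\|_2^2=s$.
It has at most $s$ non-zero entries, so $\|z\|_1\le s$.
Choose $u_a\in\{\lfloor z_a\rfloor,\lceil z_a\rceil\}$ independently with $\E u_a=z_a$, and let $\tau_a\le1/4$ be the variance of $u_a$.
Zero entries stay zero, so $u\in\cM$, $\|u\|_1\le\|z\|_1+s\le2s$, and $\sum_a\tau_a\le s/4$.
In particular $u\in\cT$.
Also $|H_{aa}|\le\eta$, because $e_a\in\cT$.
Hence
\[
|z^THz|=\Big|\E\,u^THu-\sum_a\tau_aH_{aa}\Big|
\le\eta\Big(\E\|u\|_2^2+\sum_a\tau_a\Big)
=\eta\Big(s+2\sum_a\tau_a\Big)\le\tfrac32\eta s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
Each $u\in\cT$ is a sum of $2s$ vectors from $\{0,\pm e_1,\dots,\pm e_{Kn}\}$.
Since $2(2q+1)^2\le q^6$ for $q\ge2$,
\begin{equation}
\label{eq:count}
2|\cT|\le2(2Kn+1)^{2s}\le(Kn)^{6s}.
\end{equation}
Take $s=k$ and $\eta=2\delta/3$.
By Lemma~\ref{lem:round}, the model-RIP can fail only if $|u^THu|>\eta\|u\|_2^2$ for some $u\in\cT$.
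By Lemma~\ref{lem:one} and \eqref{eq:count}, this has probability at most
\[
\exp\Big(6k\log(Kn)-\frac{\delta^2M\ell}{72\sigma^4}\Big)\le\epsilon^6\le\epsilon.\qedhere
\]
\end{proof}

For sums of two codes, only the use of independence has to change.

\begin{proof}[Proof of Corollary~\ref{cor:rip}]
Let $z\in\cM_k^2$ be a unit vector, and keep the notation of Lemma~\ref{lem:one}.
Each block of $z$ has at most two non-zero entries, so each weight enters at most two of the functions $F_p=e^{\theta(X_p-\E X_p)}$.
Write $\E'$ for the expectation over a single weight.
All but at most two factors are constant in that weight, so Cauchy--Schwarz gives
$\E'\prod_p\sqrt{F_p}\le\prod_p\sqrt{\E'F_p}$.
Each remaining weight enters at most two of the functions $\E'F_p$, so we may repeat this step until no weights remain.
With \eqref{eq:mgf}, we obtain
\[
\E e^{\theta Z/2}=\E\prod_p\sqrt{F_p}\le\prod_p\sqrt{\E F_p}\le e^{\theta^2M\ell/4}\qquad(|\theta|\le1).
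\]
Thus $\Prob(|Z|>\theta M\ell)\le2e^{-\theta^2M\ell/4}$ for $0<\theta\le1$, and Lemma~\ref{lem:one} holds on $\cM_k^2$ with $64$ in place of $32$.
Apply Lemma~\ref{lem:round} and \eqref{eq:count} with $s=2k$ and $\eta=2\delta/3$.
Since $4C=12\cdot144\sigma^4$, the failure probability is at most
\[
\exp\Big(12k\log(Kn)-\frac{\delta^2M\ell}{144\sigma^4}\Big)\le\epsilon^{12}\le\epsilon.\qedhere
\]
\end{proof}

\section{Mathematical Analysis: Reconstruction Bounds}
\label{app:recon}

\begin{restated}{Theorem~\ref{thm:recon}}
Let $W^T$ have the model-RIP for $\cM_k$ and $\cM_k^2$ with parameters $\delta_k\le\delta_{2k}<1$.
If $z\in\cM_k$, $x=W^Tz$, $\hat z=\mathbb M(Wx,k)$ and $\hat x=W^T\hat z$, then
$\|\hat x-x\|_2\le2\delta_{2k}\sqrt{(1+\delta_{2k})/(1-\delta_k)}\,\|x\|_2$.
\end{restated}

\begin{proof}
Let $f=\hat z-z$, and let $S$ be the union of the supports of $z$ and $\hat z$.
Every vector supported on $S$ lies in $\cM_k^2$, so the symmetric submatrix $H_{S\times S}$ has operator norm at most $\delta_{2k}$.
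The point $\hat z$ is at least as close to $Wx=z+Hz$ as $z$ is; that is, $\|Hz-f\|_2^2\le\|Hz\|_2^2$.
Expanding the square gives
\[
\|f\|_2^2\le2f^THz\le2\delta_{2k}\|f\|_2\|z\|_2 ,
\]
so $\|f\|_2\le2\delta_{2k}\|z\|_2$.
The model-RIP, applied to $f$ and then to $z$, now yields
\[
\|\hat x-x\|_2=\|W^Tf\|_2\le2\delta_{2k}\sqrt{1+\delta_{2k}}\,\|z\|_2
\le2\delta_{2k}\sqrt{\frac{1+\delta_{2k}}{1-\delta_k}}\;\|x\|_2.\qedhere
\]
\end{proof}

\end{document}
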